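# A necessary and sufficient condition for the Bickel–Rosenblatt theorem under the Radon transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximal deviation of filtered backprojection from its mean when the Radon transform on $\mathbb R^N$ is observed in Gaussian white noise. The directions are arbitrary, and the noise level may depend on the direction. Let $\mu$ be the distribution of the noise variance over the directions, and suppose that it is not concentrated on a hyperplane. We prove that the Gumbel limit with the usual norming constants holds if and only if $\mu(V)<\dim V/N$ for every proper subspace $V\ne\{0\}$. Under this condition the noise field need not be mixing. Nevertheless, on convex regions, among others, an explicit approximation to the law of its maximum is accurate up to a power of the bandwidth. When the condition fails we find the leading term of the maximum and, for finitely many directions on the borderline, the modified limit. For complete data and for sufficiently fine cubature designs we obtain confidence regions over Sobolev balls, with polynomially small coverage error and without undersmoothing.

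*Key words:* Confidence bands, Extreme values, Filtered backprojection, Gaussian fields, Subspace concentration

*AMS subject classification:* Primary 62G15; Secondary 60G70, 60G60, 65R10.

## 1 Introduction

A tomographic image is computed from noisy projections, so a bright spot in it may belong either to the object or to the noise. To decide this for all spots at once, one needs the distribution of the largest reconstruction error over the region of interest. In the usual mathematical description the projections are values of the Radon transform, and the image is computed by filtered backprojection, which is a kernel-type estimator; see Natterer (1986).

The classical tool for maximal deviations of kernel estimators is the Gumbel limit theorem of Bickel and Rosenblatt (1973). Bissantz, Holzmann and Proksch (2014, Theorem 2) proved such a theorem for the Radon transform and derived confidence regions by undersmoothing. In their white noise model all directions are observed, with equal precision. Proksch et al. (2018) obtained Gumbel limits for multiscale statistics in inverse problems, including tomography. Convergence to the Gumbel law is slow. Approximations with a power rate of accuracy go back to Konakov and Piterbarg (1984), and bootstrap bands with polynomially small coverage error were constructed for densities by Chernozhukov et al. (2014).

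The standard theory for stationary Gaussian fields requires the correlation function $r$ to decay, for example in the form $\int|r|^p<\infty$ for some $p>0$ (Piterbarg, 1996, Theorem 14.1). For recent work on smooth fields see Beliaev and Hegde (2026) and Li and Muirhead (2026). In tomography, decay fails as soon as one direction carries a positive share of the noise, since backprojection copies that noise along whole hyperplanes. The same happens if a positive share comes from the directions in any proper subspace.

In this paper we determine how much of this dependence the Bickel–Rosenblatt theorem tolerates. Let $\mu(V)$ be the share of the noise variance that comes from directions in the subspace $V$, and assume that no hyperplane carries all of it. There are three cases.

* If $\mu(V)<\dim V/N$ for all proper $V\neq\{0\}$, the Gumbel limit with the usual constants holds, and it holds in no other case. For regions with a regular boundary we also obtain a power rate of approximation, uniformly over designs that satisfy the inequalities with a margin (Theorem 1).
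* If $\mu(V)>\dim V/N$ for some $V$, already the leading term of the maximum is smaller. We compute it (Theorem 2).
* On the borderline, and for finitely many directions, the intensity in the Gumbel limit is multiplied by a Gaussian orthant probability (Theorem 4).

The theorem of Bissantz et al. (2014) is the case of uniform $\mu$, where $\mu(V)=0$ for all proper $V$.

The closest precedents for these three cases concern discrete Gaussian arrays. In the generalized random energy model, concave majorants describe the leading term and orthant probabilities appear on the borderline. See Bovier and Kurkova (2004) and, for a nonhierarchical version, Bolthausen and Kistler (2006, 2009). Heiny et al. (2026) show that the Gumbel law persists up to correlation $1/2$ in a sparsely equicorrelated array. From the work on random energy models we take the idea of truncating the components of the field before estimating pairs of exceedances. In those models the covariance is determined by the coordinates that two indices share. Here the field is smooth and the directions may be linearly dependent or form a continuum, so a geometric argument (Lemma 7) replaces the counting of shared coordinates. The condition on $\mu$ is known in convex geometry as the strict subspace concentration inequality (Böröczky et al., 2013).

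Section 2 introduces the model. Section 3 contains the estimator, the main limit theorems and the confidence regions. Finite designs are treated in Section 4, and the proofs are collected in Section 5. Throughout, $N\ge2$, subspaces are linear, and $\|\cdot\|$ is the Euclidean norm of a vector or an array.

## 2 The Radon transform and the white noise model

### 2.1 Radon transform

For $f\in L^1(\mathbb R^N)$, $s\in\mathbb S^{N-1}$ and almost every $t\in\mathbb R$, let $Rf(s,t)$ be the integral of $f$ over $\{x:\langle s,x\rangle=t\}$. We write $\mathcal Ff(w)=\int f(x)e^{i\langle x,w\rangle}dx$ and
$$\|f\|_m^2=\int(1+\|w\|^2)^m|\mathcal Ff(w)|^2dw .$$
For $m>N/2$, let $\mathcal W^m(L)$ be the set of continuous integrable $f$ with $\|f\|_m\le L$.

### 2.2 Observations along arbitrary directions

The design is a finite nonzero Borel measure $\nu$ on $\mathbb S^{N-1}$, and the noise profile is a positive function $\sigma\in L^2(\nu)$. We observe
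$$dY(s,t)=Rf(s,t)\,\nu(ds)\,dt+\epsilon\,\sigma(s)\,dW(s,t),\tag{1}$$
where $W$ is Gaussian noise based on $\nu(ds)\,dt$. Bissantz et al. (2014) take $\nu$ to be surface measure and $\sigma=1$. Define the probability measure
$$\mu(ds)=\frac{\sigma^2(s)\,\nu(ds)}{\int\sigma^2d\nu},$$
and write $\mu(V)$ for $\mu(V\cap\mathbb S^{N-1})$.

**Definition 1.** The measure $\mu$ is *spanning* if $\mu(V)<1$ for every proper subspace $V$. It is *stable* if
$$\mu(V)<\frac{\dim V}{N}\qquad\text{whenever }1\le\dim V\le N-1 .\tag{2}$$
For $\tau>0$, the class $\mathcal M(\tau)$ consists of all $\mu$ with
$$\mu\{s:\operatorname{dist}(s,V)\le\tau\}\le\frac{\dim V}{N}-\tau\qquad\text{whenever }1\le\dim V\le N-1 .$$

Every stable $\mu$ lies in some $\mathcal M(\tau)$. Otherwise there are $\tau_n\to0$ and violating subspaces $V_n$, which along a subsequence have the same dimension $k$ and converge to some $V$. Every neighbourhood of $V$ then has mass at least $k/N$, contradicting (2). The same argument shows that every spanning $\mu$ satisfies, for some $\tau>0$,
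$$\mu\{s:|\langle s,y\rangle|>\tau\}\ge\tau\qquad\text{for all }y\in\mathbb S^{N-1}.\tag{3}$$
Condition (3) also holds for all $\mu\in\mathcal M(\tau)$.

**Example 1.** The following measures are stable:

* every absolutely continuous $\mu$, which covers limited-angle data;
* equal weights on $N+1$ or more directions, any $N$ of which are linearly independent;
* for $N=2$, every $\mu$ under which each pair $\pm s$ has mass less than $1/2$;
* for $N=3$, the uniform distribution on the union of two distinct great circles.

## 3 Estimation and uniform confidence regions

### 3.1 The estimator

**Assumption 1.** The filter $F:\mathbb R\to\mathbb R$ is measurable, even and bounded. It vanishes outside $[-1,1]$, and $\int F^2>0$.

For a bandwidth $\delta\in(0,1)$ we use the kernel of Bissantz et al. (2014),
$$K_\delta(t)=(2\pi)^{-N}\int_0^\infty w^{N-1}F(\delta w)\cos(wt)\,dw,\qquad 
\hat f(x)=\int_{\mathbb S^{N-1}\times\mathbb R}K_\delta(\langle s,x\rangle-t)\,dY(s,t).$$
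By Plancherel's theorem, $\hat f(x)$ has variance
$$v^2=\frac{\epsilon^2\delta^{1-2N}}{2(2\pi)^{2N-1}}\int\sigma^2d\nu\int_0^1w^{2N-2}F(w)^2dw .$$
Likewise, $X(x)=(\hat f(\delta x)-E\hat f(\delta x))/v$ is a stationary Gaussian field with correlation function
$$r(x)=\int\rho(\langle s,x\rangle)\,\mu(ds),\qquad
\rho(t)=\frac{\int_0^1\cos(wt)\,w^{2N-2}F(w)^2dw}{\int_0^1w^{2N-2}F(w)^2dw}.\tag{4}$$
Its spectrum lies in the unit ball, and we work with a smooth version. The covariance matrix of $\nabla X(x)$ is
$$\Lambda=-\rho''(0)\int ss^T\mu(ds).$$
By dominated convergence, $r(ty)\to\mu(y^\perp)$ as $t\to\infty$ for every $y\neq 0$. Thus $r$ does not tend to zero if $\mu$ charges a proper subspace.

### 3.2 The maximal deviation

Fix a bounded Jordan measurable set $B\subset\mathbb R^N$ with $\operatorname{Vol}B>0$, and put
$$M(\delta)=v^{-1}\sup_{x\in B}|\hat f(x)-E\hat f(x)|,\qquad
\omega_B(\delta)=\operatorname{Vol}\{x:\operatorname{dist}(x,\partial B)\le\delta^{1/2}\}.$$
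We always have $\omega_B(\delta)\to0$, and $\omega_B(\delta)=O(\delta^{1/2})$ if $B$ is convex or has a Lipschitz boundary. With the Hermite polynomials $H_k(u)=(-1)^ke^{u^2/2}(d/du)^ke^{-u^2/2}$, set
$$\psi(u)=\frac{2(\det\Lambda)^{1/2}}{(2\pi)^{(N+1)/2}}H_{N-1}(u)e^{-u^2/2},\qquad
\lambda_\delta(u)=\delta^{-N}\operatorname{Vol}B\;\psi(u).$$
For spanning $\mu$, the function $\psi$ is positive and decreasing on $[2\sqrt N,\infty)$, since $H_{N-1}$ and $H_N$ have no zeros there. The usual norming constants are
$$a=(2\log\delta^{-N})^{1/2},\qquad 
D(\delta)=a+\frac1a\log\frac{a^{N-1}\operatorname{Vol}B\,(\det\Lambda)^{1/2}}{(2\pi)^{(N+1)/2}} .$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*a. For every $\tau>0$ there are $\gamma=\gamma(N,F,\tau)>0$ and $C=C(N,F,\tau,B)$ such that, for all $\mu\in\mathcal M(\tau)$ and $\delta\in(0,1)$,*
$$\sup_{u\ge2\sqrt N}\big|P(M(\delta)\le u)-e^{-\lambda_\delta(u)}\big|\le C\big(\delta^\gamma+\omega_B(\delta)\big).\tag{5}$$

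*b. Let $\mu$ be fixed and spanning. Then*
$$\lim_{\delta\to0}P\big(a(M(\delta)-D(\delta))\le z\big)=\exp(-2e^{-z})\qquad\text{for all }z\in\mathbb R\tag{6}$$
*if and only if $\mu$ is stable. If $\mu$ is not stable, then for all $z$*
$$\limsup_{\delta\to0}P\big(a(M(\delta)-D(\delta))>z\big)\le e^{-z}.\tag{7}$$

**Remarks**

1. For uniform $\mu$, (6) is Theorem 2 of Bissantz et al. (2014). We have recomputed the constants. The 2013 preprint of that paper omits the factor $|\mathbb S^{N-1}|$ in $C_1$ and has $F$ in place of $F^2$ in $C_2$.
2. Since (5) is uniform, the design and the noise profile may depend on $\delta$.
3. For fixed $z$, an expansion gives
$$\lambda_\delta(D(\delta)+z/a)=2e^{-z}\Big(1-(1+o(1))\frac{(N-1)^2\log^2a}{2a^2}\Big).\tag{8}$$
For stable $\mu$ and convex $B$, the error in (6) is therefore of exact order $(\log\log\delta^{-1})^2/\log\delta^{-1}$, whereas the error in (5) is at most a power of $\delta$.

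The leading term can be found for every spanning $\mu$. Let $\bar\mu$ be the least concave function on $[0,N]$ with $\bar\mu(\dim V)\ge\mu(V)$ for all subspaces $V$, and set
$$\chi(\mu)=\sum_{k=1}^N\big(\bar\mu(k)-\bar\mu(k-1)\big)^{1/2}.$$

**Theorem 2.** *Suppose that Assumption 1 holds and that $\mu$ is fixed and spanning. Then $M(\delta)/(2\log\delta^{-1})^{1/2}\to\chi(\mu)$ in probability as $\delta\to0$.*

By the Cauchy–Schwarz inequality $\chi(\mu)\le\sqrt N$, with equality if and only if $\mu(V)\le\dim V/N$ for all $V$. For example, if $N=2$ and one pair $\pm s$ has mass $p\in(1/2,1)$, then $\chi(\mu)=\sqrt p+\sqrt{1-p}$.

### 3.3 Confidence regions without undersmoothing

Given $\alpha\in(0,1)$ and small $\delta$, let $u_\alpha\ge2\sqrt N$ solve $\lambda_\delta(u_\alpha)=-\log(1-\alpha)$, and put
$$\mathcal I_\alpha(x)=[\hat f(x)-vu_\alpha,\ \hat f(x)+vu_\alpha].$$
For every $\mu\in\mathcal M(\tau)$, this region covers $E\hat f$ on $B$ with probability $1-\alpha+O(\delta^\gamma+\omega_B(\delta))$. Covering $f$ itself requires enough directions, and a condition on the filter.

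**Assumption 2.** We have $m>N/2$ and $\sup_{w\ne0}|1-F(w)|/|w|^m<\infty$.

This holds for all $m>N/2$ if $F=1$ near the origin. Put $C_F^2=(2\pi)^{-2N}\int_{\mathbb R^N}(1-F(\|w\|))^2\|w\|^{-2m}dw$.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold, that $\nu$ is surface measure and that $\mu\in\mathcal M(\tau)$. Fix $\kappa\in(0,1)$, and let $\delta\to0$ in such a way that*
$$LC_F\,\delta^{m-N/2}\le(1-\kappa)\,va .\tag{9}$$
*Then, for some $\gamma>0$,*
$$\sup_{f\in\mathcal W^m(L)}\Big|P_f\big(f(x)\in\mathcal I_\alpha(x)\ \forall x\in B\big)-(1-\alpha)\Big|=O\big(\delta^\gamma+\omega_B(\delta)\big).\tag{10}$$

Condition (9) allows the bias to be any fixed fraction of the half-width. For fixed $\sigma$ it admits $\delta=c(\epsilon^2\log\epsilon^{-1})^{1/(2m+N-1)}$ with a small constant $c>0$, the order that balances bias and noise. Corollary 3 of Bissantz et al. (2014) requires a bandwidth of smaller order. Our proof uses the fact that on a Sobolev ball the bias can be large only on a small set. This is familiar from sup-norm estimation, cf. Tsybakov (1998).

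## 4 Designs with finitely many directions

Let $\mu$ have finite support, with $\mu(V)\le\dim V/N$ for all $V$. Let $\mathcal V$ be the set of proper subspaces $V\ne\{0\}$ for which equality holds. Each of them is spanned by atoms of $\mu$, so $\mathcal V$ is finite. Let $(\Delta_V)_{V\in\mathcal V}$ be centred Gaussian with
$$\operatorname{Cov}(\Delta_V,\Delta_{V'})=\mu(V\cap V')-\mu(V)\mu(V'),$$
and put $\theta=P(\Delta_V\le0\text{ for all }V\in\mathcal V)$.

**Theorem 4.** *Suppose that Assumption 1 holds, and that $\mu$ is fixed, has finite support and satisfies $\mu(V)\le\dim V/N$ for all $V$. Then for all $z\in\mathbb R$*
$$\lim_{\delta\to0}P\big(a(M(\delta)-D(\delta))\le z\big)=\exp(-2\theta e^{-z}).$$

In the plane, three pairwise nonparallel directions give $\theta=1$ for equal weights, and $\theta=1/2$ for the weights $1/2,1/4,1/4$. Two nonparallel directions with equal weights give $\theta=0$, so that $a(M(\delta)-D(\delta))\to-\infty$. We do not identify a nondegenerate limit law when $\theta=0$, when some $\mu(V)$ exceeds $\dim V/N$, or for borderline measures of infinite support.

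Finite designs that become dense also yield confidence regions for $f$.

**Corollary 5.** *In Corollary 3, replace surface measure by any design $\nu=\nu_\delta$ that has the same integrals for all polynomials of degree at most $\lceil6/\delta\rceil$, and keep the other assumptions. If $B$ lies in the unit ball, then (10) holds with the supremum restricted to those $f$ that are supported in the unit ball.*

For $N=2$ one may take $n\ge6/\delta+2$ equally spaced points on the circle, with weights $2\pi/n$.

## 5 Proofs

Write $T=1/\delta$, so that $M(\delta)=\sup_{TB}|X|$. The constants $c,C>0$ may change from line to line. In Lemma 6a, Lemma 7 and the proof of Theorem 1a, all constants and $o(1)$ terms depend on $\mu$ only through $\tau$. We use three standard facts.

**Remark 1.** (i) Let $G$ be a smooth centred Gaussian field from $\mathbb R^d$ to $\mathbb R^n$ whose derivatives of orders $0,\dots,d$ have bounded variances. Let $A$ be a closed subset of a unit cube, with $\operatorname{Var}\langle y,G(x)\rangle\le\varsigma^2$ for all $x\in A$ and all unit vectors $y$. Then
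$$P\big(\sup_A\|G\|>t\big)\le\exp\big(-(t-C)_+^2/(2\varsigma^2)\big).\tag{11}$$
This is the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1), with $E\sup_A\|G\|\le C$ by Sobolev's inequality.

(ii) For independent centred Gaussian vectors $U,U'$ and smooth $\Phi$ with bounded derivatives, Gaussian integration by parts gives
$$E\Phi(U)-E\Phi(U')=\frac12\sum_{i,j}(EU_iU_j-EU'_iU'_j)\int_0^1E\,\partial_i\partial_j\Phi(\sqrt t\,U+\sqrt{1-t}\,U')\,dt .$$

(iii) For a function $g$ on $\mathbb R^d$ and $m>d/2$, Sobolev's inequality gives $\sum_{n\in\mathbb Z^d}\sup_{n+[0,1]^d}|g|^2\le C\|g\|_m^2$.

Given a finite Borel partition of the sphere, discard the null cells and call the others $A_1,\dots,A_J$. Put $p_j=\mu(A_j)$ and $\mu_j=\mu(\cdot\,|A_j)$. Splitting the stochastic integral gives
$$X=\langle e,Z\rangle,\qquad e=(\sqrt{p_1},\dots,\sqrt{p_J}),\qquad Z=(X_1,\dots,X_J).$$
The $X_j$ are independent and have unit variance. Their correlation functions $r_j$ are given by (4) with $\mu_j$ in place of $\mu$. We also set
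$$\Psi=\nabla^2X+X\Lambda,\qquad y^*=\operatorname{sgn}\langle e,y\rangle\,\big(y-\langle e,y\rangle e\big)\quad(y\in\mathbb R^J).$$
At a fixed point, the three objects $X$, $\nabla Z$ and $(Z-Xe,\Psi)$ are uncorrelated and hence independent. Since all spectra lie in the unit ball, (11) applies with $\varsigma=1$ to each of $Z$, $\nabla Z$, $\nabla^2Z$, $\nabla X$ and $(X,\Psi)$.

### 5.1 High excursions in a single cube

Part a of the next lemma is a version of the Euler characteristic approximation; compare Piterbarg (1996) and Adler and Taylor (2007). We prove it directly, because we need uniformity in $\mu$ and because the law of $\nabla^2X$ may be degenerate.

**Lemma 6.** *Assume (3). There are $c_1,C,u_0>0$, depending only on $N,F,\tau$, such that the following holds for $u\ge u_0$ and closed cubes $Q$ of side $\ell\in[u,e^{c_1u^2}]$.*

*a. $P(\sup_Q|X|>u)=\ell^N\psi(u)\big(1+O(e^{Cu}/\ell)\big)$.*

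*b. Fix $\mu$, a partition and a closed set $H\subset\mathbb R^J$. If $u\to\infty$ and $u^{-1}\log\ell\to\infty$, then*
$$P\big(|X(x)|>u\text{ and }Z(x)^*\in H\text{ for some }x\in Q\big)\le\ell^N\psi(u)\big(P(Z(0)^*\in H)+o(1)\big).$$

*Proof.* By (3), $c_0I\le\Lambda\le I$ with $c_0=-\rho''(0)\tau^3$. Put $b=c_0^2/64$ and $d=b/4$. Since $\rho$ is the characteristic function of a density, $\sup_{|t|\ge\tau d}|\rho(t)|<1$. Hence (3) gives $|r(x)|\le1-c$ for $\|x\|\ge d$.

*Step 1: a good event.* Let $\Omega$ be the event that

* $\|\nabla X\|\le2u$ and $X^2+\|\Psi\|^2\le(1+b)^2u^2$ on $Q$, and
* any two points of $\{x\in Q:|X(x)|\ge u-2\}$ are at distance less than $d$.

If the second requirement fails, then $|X(x)\pm X(x')|\ge2u-4$ for some sign and some $x,x'\in Q$ with $\|x-x'\|\ge d$. These variables have variance at most $4-c$. So (11) gives, for some $c_2>0$,
$$P(\Omega^c)\le C\ell^{2N}e^{-(1+c_2)u^2/2}.\tag{12}$$

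Suppose that $\Omega$ holds and $\sup_Q|X|\ge u-2$. Let $x_0$ maximize $|X|$ on $Q$, and assume by symmetry that $X(x_0)>0$. The convex set $Q_0=\{x\in Q:\|x-x_0\|\le d\}$ contains all points of $Q$ with $|X|\ge u-2$. On $Q_0$ we have $X\ge u-2-2ud\ge(1-b)u$. Therefore $\|\Psi\|\le2\sqrt b\,u=c_0u/4$ there, and
$$-\nabla^2X=X\Lambda-\Psi\ge\tfrac12c_0u\,I\qquad\text{on }Q_0.\tag{13}$$
In particular $\nabla X$ is injective on $Q_0$.

*Step 2: counting the maximum.* Let $k_\ell$ be the uniform probability density on the ball of radius $1/\ell$ about $0$. For $t\in\{u,u-1/\ell\}$ define the Kac–Rice type integral
$$I_t=\int_Qk_\ell(\nabla X)\,\det\big(-\operatorname{sgn}(X)\nabla^2X\big)\,1\{|X|>t\}\,dx .$$
On $\Omega$, the substitution $y=\nabla X(x)$ shows that $0\le I_t\le1\{\sup_Q|X|>t\}$.

Suppose in addition that $\sup_Q|X|>u$ and $\sup_{\partial Q}|X|\le u-1$. Then $X\le u-1$ on $\partial Q_0$. For $\|y\|\le1/\ell$, the function $X(x)-\langle y,x-x_0\rangle$ therefore attains its maximum over $Q_0$ at an interior point. At that point $\nabla X=y$ and $X\ge X(x_0)-d/\ell>u-1/\ell$. Hence $I_{u-1/\ell}=1$. Consequently
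$$E[I_u;\Omega]\le P\big(\sup_Q|X|>u\big)\le E[I_{u-1/\ell};\Omega]+P(\Omega^c)+P\big(\sup_{\partial Q}|X|>u-1\big).\tag{14}$$

*Step 3: expectations.* We recall the computation behind the Euler characteristic formula (Adler and Taylor, 2007, Chapter 11). The covariance of $\partial_i\partial_jX$ and $\partial_k\partial_lX$ is symmetric in all four indices. By Wick's formula, every minor of $\nabla^2X$ of positive order thus has mean zero. Exponential tilting gives, for real $w$,
$$E\big[e^{wX-w^2/2}\det(-\nabla^2X)\big]=E\det(w\Lambda-\nabla^2X)=w^N\det\Lambda .$$
It follows that $E[\det(-\nabla^2X)\,|\,X]=H_N(X)\det\Lambda$. Moreover
$$Ek_\ell(\nabla X)=(2\pi)^{-N/2}(\det\Lambda)^{-1/2}(1+O(\ell^{-2})),\qquad\int_t^\infty H_N(w)e^{-w^2/2}dw=H_{N-1}(t)e^{-t^2/2}.$$
By independence, $EI_t=\ell^N\psi(t)(1+O(\ell^{-2}))=\ell^N\psi(u)(1+O(u/\ell))$.

Minkowski's inequality gives $\|I_t\|_{L^n}\le C_n\ell^{2N}$ for each $n$. Take $n$ large and $c_1=c_2/(16N)$. By Hölder's inequality and (12),
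$$E[|I_t|;\Omega^c]+P(\Omega^c)\le C\ell^{4N}e^{-(1+c_2/2)u^2/2}\le Ce^{-u^2/2}.$$
By (11), the last term of (14) is at most $\ell^{N-1}e^{-u^2/2+Cu}$. Since $\psi(u)\ge ce^{-u^2/2}$, part a follows.

*Step 4: part b.* We may discard $\Omega^c$ and the events
$$\sup_{\partial Q}|X|>u-1,\qquad\sup_Q\|\nabla^2Z\|>2u,\qquad\sup_Q|X|>u+u^{-1/2}.$$
Each has probability $o(\ell^N\psi(u))$, the last by part a. Suppose that the event in b occurs, and put $t=u-1/\ell$. Then $I_t=1$. By (13), the set $\{x\in Q:|X(x)|>t\}$ has diameter at most $Cu^{-3/4}$, and $X$ has constant sign on it. By Taylor's formula, each of its points satisfies
$$\operatorname{dist}(Z(x)^*,H)\le Cu^{-1/2}\qquad\text{or}\qquad\|\nabla Z(x)\|>u^{1/4}.$$
So the remaining probability is at most
$$\ell^NE\Big[k_\ell(\nabla X)\,|\det\nabla^2X|\,1\{|X|>t\}\Big(1\{\operatorname{dist}(Z^*,H)\le Cu^{-1/2}\}+1\{\|\nabla Z\|>u^{1/4}\}\Big)\Big],$$
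with all fields evaluated at $0$. For $|X|\ge1$ we have
$$|\det\nabla^2X|\le|X|^N\det\Lambda+C|X|^{N-1}(1+\|\Psi\|)^N.$$
By independence, the first indicator contributes at most $\ell^N\psi(u)(P(Z(0)^*\in H)+o(1))$, where we use that $H$ is closed. The second contributes $o(\ell^N\psi(u))$, because given $\nabla X=y$ with $\|y\|\le1$, the array $\nabla Z$ is Gaussian with bounded mean and covariance. $\square$

### 5.2 Where the correlations are large

For $0<h\le1$ let $\Gamma=\{x\in h\mathbb Z^N:\|x\|\le C_BT\}$, where $C_B$ is a sufficiently large constant depending on $B$ and $N$. Put $\rho_n=\sup_{[n,n+1]}|\rho|$. Remark 1(iii) gives $\sum_n\rho_n^2<\infty$. A slab of unit width contains at most $Ch^{-N}T^{N-1}$ points of $\Gamma$. So the Cauchy–Schwarz inequality bounds $\sum_{x\in\Gamma}|\rho(\langle s,x\rangle)|$ by $Ch^{-N}T^{N-1/2}$, uniformly in $s$. Hence, for any $\mu$ and any partition,
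$$\sum_{x\in\Gamma}|r_j(x)|\le Ch^{-N}T^{N-1/2}.\tag{15}$$
For $\eta\in(0,1)$ define
$$S(x)=\{j:|r_j(x)|>\eta\},\qquad p(x)=\sum_{j\in S(x)}p_j .$$

**Lemma 7.** *Let $\tau,\eta\in(0,1)$, and fix a finite partition of the sphere into cells of diameter at most $(\tau/2)^N/(2N)$. There are constants $R_1,C$ such that, for every $\mu\in\mathcal M(\tau)$, the set $\{x\in\Gamma:\|x\|>R_1,\ S(x)\ne\emptyset\}$ is a union of sets $\Gamma_1,\dots,\Gamma_{N-1}$ with*
$$\#\Gamma_k\le Ch^{-N}T^{N-k},\qquad p(x)\le k/N-\tau\quad\text{on }\Gamma_k .\tag{16}$$

*Proof.* Fix $s_j\in A_j$, and choose $R_0$ with $|\rho(t)|\le\eta/2$ for $|t|>R_0$. Then
$$\mu_j\{s:|\langle s,x\rangle|\le R_0\}\ge\eta/2\qquad\text{for }j\in S(x).\tag{17}$$
If $S(x)\ne\emptyset$, choose a maximal sequence $j_1,\dots,j_k$ in $S(x)$ such that each $s_{j_i}$ has distance at least $\tau/2$ from the span of its predecessors. By maximality, all cells $A_j$ with $j\in S(x)$ lie within distance $\tau$ of the span of $s_{j_1},\dots,s_{j_k}$. If $k<N$, this gives $p(x)\le k/N-\tau$.

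We have $\|s_{j_1}\wedge\dots\wedge s_{j_k}\|\ge(\tau/2)^N$. By the bound on the diameters, $\|t_1\wedge\dots\wedge t_k\|\ge(\tau/2)^N/2$ for any $t_i\in A_{j_i}$. Thus the $k$ singular values of the matrix with rows $t_i$ are bounded below. The set
$$\{x':|\langle t_i,x'\rangle|\le R_0,\ i=1,\dots,k\}\tag{18}$$
therefore lies within a fixed distance $R_1$ of a subspace of dimension $N-k$. By (17), $x$ belongs to such a set, so $k=N$ implies $\|x\|\le R_1$.

For $k<N$, the set (18) contains at most $Ch^{-N}T^{N-k}$ points of $\Gamma$. Integrate this bound with respect to $\mu_{j_1}\otimes\dots\otimes\mu_{j_k}$ and use (17). The number of $x\in\Gamma$ that produce a given sequence $j_1,\dots,j_k$ is then at most $C(2/\eta)^kh^{-N}T^{N-k}$. There are at most $J^k$ such sequences. Let $\Gamma_k$ consist of the points whose sequence has length $k$. $\square$

### 5.3 Proof of Theorem 1

**Part a.** We may assume that $\tau\le1/(2N)$ and that $T$ is large. Use the partition of Lemma 7, and set
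$$\eta=\tau/12,\qquad\xi=\eta^2/4,\qquad\beta=\min(c_1,\xi),\qquad\ell=T^\beta .$$
We first consider levels $u$ with
$$T^{-N-\beta/4}\le e^{-u^2/2}\le T^{-N+\beta/4}.\tag{19}$$
Then $e^{Cu}=T^{o(1)}$ and $T^N\psi(u)\le T^{\beta/4+o(1)}$, and Lemma 6 applies at all levels in $[u-1,u+1]$.

*Step 1: blocks.* Tile $\mathbb R^N$ by cubes of side $\ell+R_1+1$. Take either all tiles contained in $TB$ or all tiles meeting $TB$. Let $Q_1,\dots,Q_n$ be the concentric cubes of side $\ell$, and let $U$ be their union. Their mutual distances exceed $R_1$, and for both choices
$$n\ell^N=T^N\big(\operatorname{Vol}B+O(\omega_B(\delta)+1/\ell)\big).\tag{20}$$
The rest of the chosen tiles is covered by $CT^N/\ell$ unit cubes. By (11), the probability that $|X|>u$ somewhere on it is $O(T^{-\beta/2})$. Since $TB$ lies between the two unions of tiles, it suffices to study $\sup_U|X|$.

*Step 2: truncation.* Put $q=T^{-\beta}$, $h=q^2$ and
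$$G=\{y\in\mathbb R^J:|\langle e,y\rangle|\ge u-q,\ \|y\|\le(1+\xi)u\}.$$
Let $G^+$ be the closed $q$-neighbourhood of $G$. If $y\in G^+$, then for the appropriate sign
$$\|y\mp ue\|^2\le((1+\xi)u+q)^2-2u(u-2q)+u^2\le\eta^2u^2 .\tag{21}$$
By mollification, choose a smooth $g$ with $1_G\le g\le1_{G^+}$ and $\|\nabla g\|\le C/q$. Define
$$\Phi_i=\prod_{x\in h\mathbb Z^N\cap Q_i}\big(1-g(Z(x))\big).$$
Call $Q_i$ *regular* if $\|Z\|\le(1+\xi)u$ and $\|\nabla Z\|\le2u$ on $Q_i$. By (11) and (19),
$$\sum_iP(Q_i\text{ is not regular})\le T^{N-(1+2\xi)(N-\beta/4)+o(1)}\le T^{-\xi}.\tag{22}$$
On a regular cube, moving to a nearest lattice point of the cube changes $Z$ by at most $2\sqrt N\,uh\le q$. Hence $\Phi_i=1\{\sup_{Q_i}|X|\le u\}$ there, unless $\sup_{Q_i}|X|\in[u-2q,u]$. By Lemma 6a, the latter event has probability at most $\ell^N\psi(u)T^{-\beta+o(1)}$. Thus
$$\sum_iE\big|\Phi_i-1\{\sup_{Q_i}|X|\le u\}\big|=O(T^{-\beta/2}).\tag{23}$$

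*Step 3: decoupling.* Use Remark 1(ii) to compare the lattice values of $Z$ with those of independent copies of $Z$, one for each cube. The covariances differ only between equal components at points of different cubes. We obtain
$$\Big|E\prod_i\Phi_i-\prod_iE\Phi_i\Big|\le Cq^{-2}h^{-N}T^N\sum_{x\in\Gamma,\ \|x\|>R_1}\max_j|r_j(x)|\;\Pi(x).\tag{24}$$
Here $\Pi(x)=\sup_{0\le t\le1}P(\zeta\in G^+,\zeta'\in G^+)$, where the pairs $(\zeta_j,\zeta'_j)$ are independent and bivariate standard normal with correlations $t\,r_j(x)$.

Write $p=p(x)$. For signs $\iota,\iota'$ consider
$$\iota\langle e,\zeta\rangle+\iota'\sum_{j\notin S(x)}e_j\zeta'_j .\tag{25}$$
This variable has variance at most $2-p+2\eta$. If $\zeta,\zeta'\in G^+$, then by (21) it is at least $(2-p-2\eta)u$ for some choice of signs. Therefore
$$\Pi(x)\le4\exp\big(-(2-p-6\eta)u^2/2\big)\le4\,T^{-2N+Np+N\tau/2+\beta/2}.\tag{26}$$
For the points with $S(x)=\emptyset$ use (15), and for the others use (16). Since $N\tau\le1/2$, the right side of (24) is at most
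$$Cq^{-2-4N}\big(T^{-1/2}+T^{-N\tau}\big)T^{N\tau/2+\beta/2}\le CT^{(4N+3)\beta-\tau}\le CT^{-\tau/2}.\tag{27}$$
The last step uses $\beta\le\tau^2/576$.

*Step 4: conclusion.* Combine (23), (24), (27) and Lemma 6a. Since $\sup_{\lambda\ge0}|e^{-\lambda(1+t)}-e^{-\lambda}|\le C|t|$ for $|t|\le1/2$, we get
$$P\big(\sup_U|X|\le u\big)=P\big(\sup_{Q_1}|X|\le u\big)^n+O(T^{-\beta/2})=e^{-n\ell^N\psi(u)}+O(T^{-\beta/2}).$$
Together with Step 1, this proves (5) in the range (19). At the smallest level in that range $\lambda_\delta(u)\ge cT^{\beta/4}$, and at the largest $\lambda_\delta(u)\le T^{-\beta/4+o(1)}$. Both functions compared in (5) are nondecreasing with values in $[0,1]$. Hence (5) holds for all $u\ge2\sqrt N$, with $\gamma=\beta/8$.

**Part b.** If $\mu$ is stable, (6) follows from (5) and (8).

Otherwise, choose $V$ of dimension $k\in\{1,\dots,N-1\}$ with $p=\mu(V)\ge k/N$. Since $\mu$ is spanning, $p<1$. Take a partition in which every cell lies inside $V$ or outside it. Let $e_V$ be obtained from $e$ by setting to zero the coordinates of the cells outside $V$.

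The field $X_V=\langle e_V,Z\rangle$ has variance $p$, and $X_V(x)$ depends only on the projection of $x$ onto $V$. Fix $w>0$. A lattice in $V$ of mesh $a^{-2}$ has $O((Ta^2)^k)$ points in the ball of radius $C_BT$. At each of them,
$$P\big(|X_V|>(2pk\log T)^{1/2}+w/2\big)\le2T^{-k}e^{-cwa}.$$
By (11), $\|\nabla X_V\|\le2a$ on that ball with probability tending to one. Since $k\le Np$, we conclude that with probability tending to one
$$\sup_{\|x\|\le C_BT}|X_V(x)|\le(2pk\log T)^{1/2}+w\le pa+w .$$
Let $u=D(\delta)+z/a$, which exceeds $a$ for large $T$. We have $\langle e_V,Z^*\rangle\le|X_V|-p|X|$, and so
$$P\big(|X(x)|>u\text{ and }\langle e_V,Z(x)^*\rangle>w\text{ for some }\|x\|\le C_BT\big)\to0 .\tag{28}$$

Cover $TB$ by $(\operatorname{Vol}B+o(1))(T/\ell)^N$ cubes of side $\ell=T^{\min(c_1,1/4)}$. By (28), Lemma 6b and (8),
$$\limsup_{\delta\to0}P(M(\delta)>u)\le2e^{-z}P\big(\langle e_V,Z(0)^*\rangle\le w\big).$$
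The variable $\langle e_V,Z(0)^*\rangle$ is centred normal with variance $p(1-p)>0$. Letting $w\downarrow0$ proves (7). Finally $e^{-1}<1-\exp(-2e^{-1})$, so (6) fails at $z=1$. $\square$

### 5.4 Proof of Theorem 2

We construct a flag of Harder–Narasimhan type, the analogue of the optimal chain in Bolthausen and Kistler (2006). Let $V_0=\{0\}$. Given $V_{i-1}\neq\mathbb R^N$, choose $V_i\supsetneq V_{i-1}$ to maximize $g_i=p_i/d_i$, where
$$p_i=\mu(V_i\setminus V_{i-1}),\qquad d_i=\dim V_i-\dim V_{i-1}.$$
A maximizer exists, since $V\mapsto\mu(V)$ is upper semicontinuous on each Grassmannian. The construction ends with $V_J=\mathbb R^N$. Maximality gives $g_1\ge\dots\ge g_J$, and $g_J>0$ because $\mu$ is spanning. We use the cells $A_i=\mathbb S^{N-1}\cap(V_i\setminus V_{i-1})$.

For a subspace $V$ put $w_i=\dim(V\cap V_i)-\dim(V\cap V_{i-1})$. Then $0\le w_i\le d_i$ and $\sum w_i=\dim V$. Comparing $V_i$ with $V_{i-1}+(V\cap V_i)$ yields
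$$\mu(V\cap A_i)\le g_iw_i .\tag{29}$$
Summing over $i$ shows that $\bar\mu$ is the concave polygon through the points $(\dim V_i,\mu(V_i))$. Hence $\chi(\mu)=\sum_id_i\sqrt{g_i}=\sum_i\sqrt{p_id_i}$. Fix $t\in(0,1)$.

*Upper bound.* The field $(X_1,\dots,X_i)$ depends only on the projection onto $V_i$. The projection of $TB$ is covered by $CT^{\dim V_i}$ unit cubes. Put $y_j=|X_j(x)|/(2(1+t)\log T)^{1/2}$. By (11), with probability tending to one, $\sum_{j\le i}y_j^2\le\sum_{j\le i}d_j$ for all $i$ and all $x\in TB$. Since $\sqrt{g_j}$ is nonincreasing, summation by parts gives
$$\sum_j\sqrt{p_j}\,y_j\le\sum_j\sqrt{g_j}\;\frac{d_j+y_j^2}{2}\le\chi(\mu).$$
Thus $M(\delta)\le\chi(\mu)(2(1+t)\log T)^{1/2}$ with probability tending to one.

*Lower bound.* Let $\mu_0$ be the uniform distribution on the sphere, and let $X_0$ be an independent field with the corresponding correlation (4). By (29), the probability measure
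$$\tilde\mu=t\mu_0+(1-t)\sum_{i=1}^J\frac{d_i}N\mu_i$$
satisfies $\tilde\mu(V)\le(1-t)\dim V/N$ for all proper $V$. So it is stable. Put $\tilde Z=(X_0,\dots,X_J)$, and let $\tilde e$ be the unit vector whose entries are the square roots of the weights in $\tilde\mu$.

Theorem 1 gives $\sup_{TB}|\langle\tilde e,\tilde Z\rangle|=a+o_P(1)$, while (11) gives $\sup_{TB}\|\tilde Z\|\le a+O_P(1)$. Hence $\tilde Z(x)=\pm a\tilde e+o_P(a)$ at some point $x\in TB$. At this point
$$|X(x)|=a\sum_{i=1}^J\big(p_i(1-t)d_i/N\big)^{1/2}+o_P(a)=\chi(\mu)\big(2(1-t)\log T\big)^{1/2}+o_P(a).$$
Now let $t\downarrow0$. $\square$

### 5.5 Proof of Corollary 3

Fubini's theorem and polar coordinates give
$$E\hat f(x)=\int f(y)\int K_\delta(\langle s,x-y\rangle)\,\nu(ds)\,dy=(2\pi)^{-N}\int F(\delta\|w\|)\mathcal Ff(w)e^{-i\langle w,x\rangle}dw .\tag{30}$$
Let $b_f(x)=(E\hat f(\delta x)-f(\delta x))/v$. The coverage event is $\{\sup_{TB}|X+b_f|\le u_\alpha\}$, and $u_\alpha=a+o(1)$.

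By the Cauchy–Schwarz inequality and (9), $|b_f|\le LC_F\delta^{m-N/2}/v\le(1-\kappa)a$. By Assumptions 1 and 2, $(1+\|w\|^2)^m(1-F(\|w\|))^2\le C\|w\|^{2m}$. Rescaling and (9) then give
$$\|b_f\|_m^2\le CL^2\delta^{2m-N}/v^2\le Ca^2 .$$
Put $q=T^{-\kappa^2/16}$. By Remark 1(iii), $|b_f|\le q$ outside a deterministic union of at most $Ca^2q^{-2}$ unit cubes. By (11), we have $|X|\le\kappa a/2$ on these cubes, except with probability at most $T^{\kappa^2/8-N\kappa^2/4+o(1)}=O(q)$.

Off this exceptional event, both $|X|$ and $|X+b_f|$ are less than $u_\alpha-1$ on these cubes for large $T$. The coverage probability therefore lies between
$$P(M(\delta)\le u_\alpha-q)-O(q)\qquad\text{and}\qquad P(M(\delta)\le u_\alpha+q)+O(q),$$
uniformly in $f$. Since $\lambda_\delta(u_\alpha\pm q)=-\log(1-\alpha)+O(aq)$, the claim follows from (5). $\square$

### 5.6 Proof of Theorem 4

By Theorem 1 we may assume that $\mathcal V\ne\emptyset$. Take the atoms $s_1,\dots,s_J$ as cells, so that $r_j(x)=\rho(\langle s_j,x\rangle)$. With $e_V$ as in Section 5.3, put
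$$\Delta(y)=\max_{V\in\mathcal V}\langle e_V,y^*\rangle,\qquad\Delta_0=\Delta(Z(0)).$$
The vector $(\langle e_V,Z(0)^*\rangle)_{V}$ has the law of $(\Delta_V)_V$. So $P(\Delta_0\le0)=\theta$ and $P(\Delta_0=0)=0$.

There are finitely many sets of atoms. We can therefore choose $\tau\le1/(2N)$ such that (3) holds and every set of atoms spanning a $k$-dimensional subspace has mass either equal to $k/N$ or at most $k/N-\tau$. Define $\eta,\xi,\beta,\ell$ as in Section 5.3.

Let $V(x)$ be the span of $\{s_j:j\in S(x)\}$. Since $\rho$ vanishes at infinity, $x$ lies within a fixed distance $R_1$ of $V(x)^\perp$. Hence $\dim V(x)<N$ for $\|x\|>R_1$, and at most $Ch^{-N}T^{N-k}$ points of $\Gamma$ have $\dim V(x)=k$.

Let $u=D(\delta)+z/a$, which satisfies (19). Construct the cubes $Q_i$, the function $g$ and the variables $\Phi_i$ as in Section 5.3, but now with $q=u^{-2}$, $h=q^2$ and
$$G=\{y:|\langle e,y\rangle|\ge u-q,\ \|y\|\le(1+\xi)u,\ \Delta(y)\le-2u^{-1/2}\}.$$
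Step 1 and the bounds (21), (22), (24) and (26) remain valid, and $n\ell^N\psi(u)\to2e^{-z}$.

*The right side of (24) tends to zero.* As in (27), the points with $S(x)=\emptyset$ or $p(x)\le\dim V(x)/N-\tau$ contribute $o(1)$. For every other point, $V=V(x)$ belongs to $\mathcal V$ and $S(x)$ consists of all atoms in $V$. Fix such a $V$, with $k=\dim V$ and $p=k/N$.

Suppose first that $|r_j(x)|>T^{-1/4}$ for some $s_j\notin V$. Since $\sum\rho_n^2<\infty$, the number $\langle s_j,x\rangle$ lies in one of $O(T^{1/2})$ unit intervals. As $s_j\notin V$, each interval accounts for at most $Ch^{-N}T^{N-k-1}$ points. By (26), these points contribute at most $T^{-1/2+N\tau/2+\beta/2+o(1)}=o(1)$.

For the remaining points, the variable (25) has variance at most $2-p+2T^{-1/4}$. Every $y\in G^+$ satisfies
$$\operatorname{sgn}\langle e,y\rangle\,\langle e-e_V,y\rangle=(1-p)|\langle e,y\rangle|-\langle e_V,y^*\rangle\ge(1-p)(u-2q)+u^{-1/2}.$$
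So if $\zeta,\zeta'\in G^+$, then (25) is at least $(2-p)u+u^{-1/2}/2$ for some choice of signs. Since $u\ge a$,
$$\Pi(x)\le C\exp\big(-(2-p)u^2/2-\sqrt u/2\big)\le CT^{-2N+k}e^{-\sqrt u/2}.$$
These points contribute at most $Cu^{8N+4}e^{-\sqrt u/2}=o(1)$.

*A single cube.* Call $x$ an *exceedance* if $|X(x)|>u$, and fix $w>0$. If a regular cube $Q_i$ contains an exceedance with $\Delta(Z(x))<-w$, then $Z\in G$ at a nearest lattice point, so $\Phi_i=0$. Apply Lemma 6a, and apply Lemma 6b to exceedances with $\Delta\ge-w$. With (22), this gives
$$P(\Phi_i=0)\ge\ell^N\psi(u)\big(P(\Delta_0<-w)-o(1)\big).$$
Conversely, $\Phi_i<1$ requires a point of $Q_i$ with $|X|>u-3q$ and $\Delta\le0$. Since $\psi(u-3q)\sim\psi(u)$, Lemma 6b gives $P(\Phi_i<1)\le\ell^N\psi(u)(\theta+o(1))$. Letting $w\downarrow0$, we find $E(1-\Phi_i)=\ell^N\psi(u)(\theta+o(1))$, uniformly in $i$. By (24),
$$E\prod_i\Phi_i\to\exp(-2\theta e^{-z}).$$

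*Removing the truncation.* The product $\prod_i\Phi_i$ equals $1\{\sup_U|X|\le u\}$ unless one of the following occurs:

* some cube is not regular;
* $\sup_U|X|\in[u-2q,u]$;
* some exceedance in $U$ has $\Delta>w$;
* some exceedance in $U$ has $|\Delta|\le w$.

The first three events have probability $o(1)$, by (22), Lemma 6a and (28) respectively. By Lemma 6b, the fourth has probability at most $2e^{-z}P(|\Delta_0|\le w)+o(1)$. Letting $w\downarrow0$ and using Step 1 completes the proof. $\square$

### 5.7 Proof of Corollary 5

Let $n=\lceil6/\delta\rceil$. From the definition of the kernel, $|K_\delta^{(n+1)}|\le C\delta^{-N-n-1}$. On $[-2,2]$, the kernel therefore differs from its Taylor polynomial of degree $n$ by at most
$$C\delta^{-N}\frac{(2/\delta)^{n+1}}{(n+1)!}\le C\delta^{-N}(e/3)^{6/\delta}.$$
The first equality in (30) holds for every design. The measure $\nu$ and surface measure have the same total mass and the same integral for the Taylor polynomial, and $\|f\|_{L^1}\le CL$. So on $B$, the mean $E\hat f$ differs from the right side of (30) by at most $CL\delta^{-N}(e/3)^{6/\delta}$.

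By (9), this difference divided by $v$ is smaller than any power of $\delta$. The proof of Corollary 3 now applies, with $u_\alpha\pm2q$ in place of $u_\alpha\pm q$. $\square$
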